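# A necessary and sufficient condition for uniform linear convergence of the self-adaptive implicit method with small adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the self-adaptive inexact implicit method of Bnouhachem and Noor for monotone general mixed quasi variational inequalities when the adjustments of the parameter are small but not summable. The error is measured by the product of the distances of $g(u)$ and $T(u)$ from their values at a fixed solution. We prove that, with a sufficiently small constant adjustment, the self-adaptive rule reduces this error linearly and uniformly in the initial data if and only if some choice of parameters with bounded successive ratios, made with knowledge of the solution, reduces it at any uniform rate. Both properties are equivalent to an error bound whose parameter may depend on the point. If this bound has modulus $\kappa$, adjustments of order $\kappa^{-2}$ give the complexity $O(\kappa^2\log(1/\varepsilon))$, and no choice of parameters has a better order in the worst case. The initial parameter enters only through a logarithm. For the least distance problem over a ball we obtain an iteration bound that does not involve the smallest singular value of the constraint matrix.

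**Keywords** General mixed quasi variational inequalities · Implicit methods · Self-adaptive rules · Error bounds · Linear convergence

**Mathematics Subject Classification (2020)** 49J40 · 65K15

## 1 Introduction

General mixed quasi variational inequalities involve two operators $T,g$ and a nonlinear bifunction $\varphi$. Implicit methods [6,12], which are relaxed forms of Douglas–Rachford splitting [9], solve them through a sequence of well-posed equations. Their speed depends strongly on a parameter $\rho$. Wang et al. [14] and He et al. [7] proposed to adjust this parameter during the computation, and Bnouhachem and Noor [3] extended the technique to skew-symmetric bifunctions. The rule in [3] multiplies or divides $\rho$ by $1+\tau_k$ so as to balance the last change of $\rho T(u)$ against the last change of $g(u)$. In their experiments the number of iterations depends little on the initial parameter or on the size of the problem.

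The convergence theorem of [3] assumes $\sum\tau_k<\infty$ and never uses the direction of the adjustments. It would hold equally for the opposite rule, so it cannot say what the rule achieves. This suggests the following question. The rule sees one secant of the pair $(g,T)$ and ignores $\varphi$. On which problems does it keep up with someone who knows the solution and chooses the parameter afresh at every point?

We answer this question for uniform linear convergence of the error
$$E(u)=\|g(u)-g(u^*)\|\,\|T(u)-T(u^*)\|,$$
where $u^*$ is a fixed solution. Whenever some choice of parameters with bounded successive ratios achieves a uniform rate, the rule with a sufficiently small constant $\tau_k$ achieves a linear one (Theorem 4.4). The problems in question are those satisfying what we call the balanced error bound. They include problems on which every bounded sequence of parameters is sublinear. The main estimate, Theorem 4.1, assumes no bounds on the parameters or the iterates. Theorems 4.2 and 4.3 treat the convergence of the iterates themselves. The key step is to show that, although a single secant may point the wrong way, wrong adjustments are either rare or are paid for by a decrease of the residual.

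Our results have two restrictions. The adjustments must be at most a small multiple of $\kappa^{-2}$, where $\kappa$ is the modulus of the error bound, so the factor $2$ used in the experiments of [3] is not covered. Also, the error bound refers to one solution, and it forces $T$ to be constant on the solution set.

## 2 Preliminaries

Let $H$ be a real Hilbert space, $T,g:H\to H$ two operators, and $K\subset H$ a nonempty set. Let $\varphi(v,w)$ be finite for $v,w\in K$ and equal to $+\infty$ for $v\notin K$, $w\in K$. We seek $u^*\in H$ with $g(u^*)\in K$ and
$$\langle T(u^*),g(v)-g(u^*)\rangle+\varphi(g(v),g(u^*))-\varphi(g(u^*),g(u^*))\ge0,\qquad\forall v\in H.\tag{2.1}$$
If $\varphi(v,w)=f(v)$, this is the general mixed variational inequality. If moreover $g=I$ and $f$ is the indicator function of a closed convex set, it is the classical variational inequality.

**Definition 2.1** $T$ is *$g$-monotone* if $\langle T(u)-T(v),g(u)-g(v)\rangle\ge0$ for all $u,v\in H$.

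**Definition 2.2** $\varphi$ is *skew-symmetric* if $\varphi(v,v)-\varphi(v,w)-\varphi(w,v)+\varphi(w,w)\ge0$ for all $v,w\in K$.

For $w\in K$ let
$$B(w)=\{b\in H:\ \varphi(v,w)-\varphi(w,w)\ge\langle b,v-w\rangle\ \ \forall v\in H\}.$$
Adding two such inequalities shows that $B$ is monotone when $\varphi$ is skew-symmetric. Its resolvent $J_\rho=(I+\rho B)^{-1}$ is then single-valued and nonexpansive.

**Remark 2.1** The point $w=J_\rho[z]$ is characterized by $\langle w-z,v-w\rangle+\rho\varphi(v,w)-\rho\varphi(w,w)\ge0$ for all $v$. This is inequality (2.7) of [3], on which the proofs there rest. We do not consider the operator obtained by freezing the second argument of $\varphi$ at another point. The two coincide when $\varphi(v,w)=f(v)$.

**Assumptions:**

- $H$ has finite dimension and $g$ is a homeomorphism of $H$.
- $T$ is continuous and $g$-monotone.
- $\varphi$ is skew-symmetric and $J_\rho$ is defined on all of $H$ for every $\rho>0$.
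- Problem (2.1) has a solution $u^*$, which we fix.

The residual $r=r(u,\rho):=g(u)-J_\rho[g(u)-\rho T(u)]$ is characterized by
$$r/\rho-T(u)\in B(g(u)-r),\tag{2.2}$$
and it vanishes exactly at the solutions. We write
$$X(u)=g(u)-g(u^*),\qquad Y(u)=T(u)-T(u^*),\qquad N(u,\rho)=\big(\|X(u)\|^2+\rho^2\|Y(u)\|^2\big)^{1/2}.$$
Thus $E(u)=\|X(u)\|\|Y(u)\|$, and $2E(u)\le N(u,\rho)^2/\rho$. If $Y(u)\ne0$, then $X(u)\neq0$, and equality holds at the *balanced parameter* $\rho(u):=\|X(u)\|/\|Y(u)\|$.

**Definition 2.3** The *balanced error bound* holds at $u^*$ with modulus $\kappa\ge1$ if
$$\min\{\|X(u)\|,\ \rho\|Y(u)\|\}\le\kappa\|r(u,\rho)\|,\qquad\forall u\in H,\ \rho>0.\tag{2.3}$$

## 3 Basic results

The first two lemmas are forms of Lemmas 3.1 and 3.2 of [3]. We include the short proofs because we need slightly more than is stated there.

**Lemma 3.1** *Let $r=r(u,\rho)$, $r'=r(u,\rho')$ and $\lambda=\rho'/\rho$. Then*
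$$\min\{1,\lambda\}\|r\|\le\|r'\|\le\max\{1,\lambda\}\|r\|,\qquad\max\{\|r'-r\|,\|r'-\lambda r\|\}\le|\lambda-1|\,\|r\|.$$
*In particular, $\|r(u,\rho)\|$ is nondecreasing in $\rho$, and $\|r(u,\rho)\|/\rho$ is nonincreasing.*

*Proof* By (2.2) and the monotonicity of $B$, we have $\langle r'-r,r'-\lambda r\rangle\le0$. Hence $r'$ lies in the ball that has the segment $[r,\lambda r]$ as a diameter, and all the assertions follow. □

**Lemma 3.2** *For $u,u'\in H$ and $d=r(u',\rho)-r(u,\rho)$,*
$$\langle g(u')-g(u)+\rho[T(u')-T(u)],d\rangle\ge\|d\|^2.\tag{3.1}$$
*Moreover, let $X=X(u)$, $Y=Y(u)$, $r=r(u,\rho)$, and put $w=g(u)-r$, $b=r/\rho-T(u)$, $w^*=g(u^*)$, $b^*=-T(u^*)$. Then*
$$\langle X+\rho Y,r\rangle=\|r\|^2+\rho\langle X,Y\rangle+\rho\langle w-w^*,b-b^*\rangle.\tag{3.2}$$
*The last two terms are nonnegative, and $\|r\|\le N(u,\rho)$.*

*Proof* Since $w-w^*=X-r$ and $\rho(b-b^*)=r-\rho Y$, identity (3.2) follows by expanding the last term. The signs follow from the monotonicity assumptions and (2.2). The same computation for the pair $u',u$ gives (3.1). Finally,
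$$2\|r\|^2+2\rho\langle X,Y\rangle\le\|X+\rho Y\|^2+\|r\|^2$$
by (3.2), and this is the inequality $\|r\|\le N(u,\rho)$. □

The next lemma shows that (2.3) is an ordinary error bound in which each point may choose its own parameter.

**Lemma 3.3** *Let $Y(u)\ne0$. The following are equivalent:*

(i) *$\min\{\|X(u)\|,\rho\|Y(u)\|\}\le\kappa\|r(u,\rho)\|$ for every $\rho>0$;*

(ii) *$\|X(u)\|\le\kappa\|r(u,\rho(u))\|$;*

(iii) *$\max\{\|X(u)\|,\rho\|Y(u)\|\}\le\kappa\|r(u,\rho)\|$ for some $\rho>0$.*

*Proof* By Lemma 3.1, the quotient of $\|r(u,\rho)\|$ by the minimum is smallest at $\rho=\rho(u)$, and its quotient by the maximum is largest there. At this parameter the minimum and the maximum both equal $\|X(u)\|$. □

Thus the usual error bound $N(u,\hat\rho)\le\kappa\|r(u,\hat\rho)\|$, with one fixed $\hat\rho$, implies (2.3). So does an angle condition on either part of the problem. Such conditions, imposed on all pairs of points, define the $\delta$-monotone mappings studied in [8].

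**Proposition 3.1** *Let $0<\delta\le1$. The balanced error bound holds with $\kappa=8/\delta$ in each of the following cases:*

(i) *$\langle X(u),Y(u)\rangle\ge\delta\|X(u)\|\|Y(u)\|$ for all $u$;*

(ii) *$\langle w-w^*,b-b^*\rangle\ge\delta\|w-w^*\|\|b-b^*\|$ whenever $b\in B(w)$.*

*Proof* Take $\rho=\rho(u)$ and $s=\|X\|=\rho\|Y\|$. By Lemma 3.3 it suffices to show $s\le8\|r\|/\delta$, so we may assume $\|r\|\le s/2$. Then $\|w-w^*\|$ and $\rho\|b-b^*\|$ are at least $s/2$. In both cases (3.2) gives $\delta s^2/4\le2s\|r\|$. □

## 4 Inexact implicit method and convergence analysis

Let $\tau_k\ge0$ and $0\le\eta_k\le1/2$. The method of [3] is as follows.

**Step 0.** Choose $\gamma\in[1,2)$, $\alpha>0$, $\rho_0>0$ and $u^0\in H$. Set $k=0$.

**Step 1.** Compute $r_k=r(u^k,\rho_k)$. Stop if $r_k=0$.

**Step 2.** Find $u^{k+1}$ such that
$$g(u^{k+1})+\rho_kT(u^{k+1})=g(u^k)+\rho_kT(u^k)-\gamma r_k+\Theta_k,\qquad\|\Theta_k\|\le\eta_k\|r_k\|.\tag{4.1}$$

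**Step 3.** Compute $\omega_k=\rho_k\|T(u^{k+1})-T(u^k)\|/\|g(u^{k+1})-g(u^k)\|$ and set
$$\rho_{k+1}=\begin{cases}(1+\tau_k)\rho_k,&\omega_k<1/(1+\alpha),\\ \rho_k/(1+\tau_k),&\omega_k>1+\alpha,\\ \rho_k,&\text{otherwise.}\end{cases}\tag{4.2}$$
Increase $k$ by one and return to Step 1.

A step with $\Theta_k=0$ is called *exact*. It exists and is unique because $T\circ g^{-1}$ is continuous and monotone. Since $\eta_k<\gamma$, we have $u^{k+1}\neq u^k$, so $\omega_k$ is defined. In the proofs we assume that the method does not stop. If it stops, it has found a solution, at which $E=0$ under (2.3), and the estimates hold for the earlier indices.

We use the constants
$$\beta=\frac{2-\gamma}{4\gamma}\le\frac14,\qquad\nu=\frac1{8(2+\alpha)^2}\le\frac1{32},\qquad c_0=\frac{\beta\nu^2}{500},$$
which we have not tried to optimize. Put $X_k=X(u^k)$, $Y_k=Y(u^k)$, $N_k=N(u^k,\rho_k)$, $R_k=\|r_k\|$, and
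$$t_k=\frac{R_k}{N_k}\le1,\qquad d_k=\frac{\|r(u^{k+1},\rho_k)-r_k\|}{R_k},\qquad\theta_k=\log(1+\tau_k),\qquad h_k=\frac{\eta_k^2}{4\beta}.$$

**Lemma 4.1** *For any choice of $\rho_k$, the step (4.1) satisfies*
$$\|X_{k+1}-X_k\|^2+\rho_k^2\|Y_{k+1}-Y_k\|^2\le(\gamma+\eta_k)^2R_k^2\le9R_k^2,\tag{4.3}$$
$$N(u^{k+1},\rho_k)\le N_k\,e^{h_k-\beta t_k^2},\qquad\|r(u^{k+1},\rho_k)\|\le R_k\,e^{h_k-\beta d_k^2}.\tag{4.4}$$
*Moreover, with $[\,\cdot\,]$ equal to $1$ if the enclosed condition holds and to $0$ otherwise,*
$$\frac{\rho_k\langle Y_{k+1}-Y_k,r_k\rangle}{R_k^2}\le\frac{\eta_k^2}2-\nu\Big[\omega_k\ge\frac1{1+\alpha}\Big],\qquad\frac{\langle X_{k+1}-X_k,r_k\rangle}{R_k^2}\le\frac{\eta_k^2}2-\nu\,[\omega_k\le1+\alpha].\tag{4.5}$$

*Proof* We omit the index $k$ and put $P=\rho(Y_{k+1}-Y_k)$, $Q=X_{k+1}-X_k$. Then $P+Q=-\gamma r+\Theta$ and $\langle P,Q\rangle\ge0$, which gives (4.3).

By (3.2) and $\gamma\ge1$,
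$$\|X+\rho Y-\gamma r\|^2\le N^2+2(1-\gamma)\rho\langle X,Y\rangle-\gamma(2-\gamma)R^2\le N^2-4\beta R^2.$$
Since $N(u^{k+1},\rho)\le\|X_{k+1}+\rho Y_{k+1}\|$, we obtain
$$N(u^{k+1},\rho)/N\le1-2\beta t^2+\eta t\le1-\beta t^2+h.$$
Next, (3.1) gives $\gamma\langle r,r(u^{k+1},\rho)-r\rangle\le(\eta d-d^2)R^2$. Therefore
$$\|r(u^{k+1},\rho)\|^2/R^2\le1-4\beta d^2+2\eta d\le1-2\beta d^2+2h.$$
This proves (4.4). Finally,
$$\gamma\langle P,r\rangle=\langle P,\Theta\rangle-\langle P,P+Q\rangle\le\eta R\|P\|-\|P\|^2\le\tfrac12(\eta^2R^2-\|P\|^2).$$
If $\omega\ge1/(1+\alpha)$, then $(2+\alpha)\|P\|\ge\|P+Q\|\ge\gamma R/2$, and so $\|P\|^2/(2\gamma)\ge\nu R^2$. This proves the first inequality in (4.5). Exchanging $P$ and $Q$ proves the second. □

For the next lemma and theorem we assume that (2.3) holds and that
$$\{\tau_k\}\text{ is nonincreasing},\qquad\tau_k\le c_0/\kappa^2,\qquad\eta_k^2\le c_0/\kappa^2.\tag{4.6}$$
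We divide the indices into three classes:
$$\begin{aligned}I_0&=\{k:N_k\le12\kappa R_k\},\\ I_+&=\{k\notin I_0:\rho_k\|Y_k\|<\|X_k\|\},\\ I_-&=\{k\notin I_0:\rho_k\|Y_k\|>\|X_k\|\}.\end{aligned}$$
These classes cover all indices, since $\rho_k\|Y_k\|=\|X_k\|$ implies $k\in I_0$ by (2.3). On $I_0$ the step makes good progress. On $I_+$ the parameter is too small, and on $I_-$ it is too large. Define
$$p_k=\begin{cases}12\kappa R_k,&k\in I_-,\\N_k,&\text{otherwise,}\end{cases}\qquad q_k=\begin{cases}12\kappa R_k/\rho_k,&k\in I_+,\\N_k/\rho_k,&\text{otherwise.}\end{cases}$$
By (2.3) and Lemma 3.2,
$$\max\{\|X_k\|,R_k\}\le p_k\le N_k,\qquad\max\{\|Y_k\|,R_k/\rho_k\}\le q_k\le N_k/\rho_k.\tag{4.7}$$

The following lemma is where the direction of the rule (4.2) is used.

**Lemma 4.2** *Let $s<k$, $\sigma=\sum_{j=s}^{k-1}\theta_j$ and $\Gamma=\sum_{j=s}^{k-1}h_j$.*

(i) *If $s,\dots,k-1\in I_+$, then $k\notin I_-$, $N_k\le e^\Gamma N_s$ and $q_k\le2e^{\Gamma-\sigma/4}N_s/\rho_s$.*

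(ii) *If $s,\dots,k-1\in I_-$, then $k\notin I_+$, $N_k/\rho_k\le e^\Gamma N_s/\rho_s$ and $p_k\le2e^{\Gamma-\sigma/4}N_s$.*

*In both cases the factor $2$ can be omitted if $k\in I_0$.*

*Proof* We prove (i). All sums are over $s\le j<k$.

*Step 1: the effect of changing the parameter.* For $j\in I_+$, (2.3) and (4.3) give
$$\rho_j\|Y_j\|\le\kappa R_j,\qquad\rho_j\|Y_{j+1}\|\le4\kappa R_j<N_j/3,\qquad\|X_{j+1}\|\ge N_j/\sqrt2-N_j/4>0.45N_j.$$
Hence $\rho_{j+1}\|Y_{j+1}\|<\|X_{j+1}\|$, and $j+1\notin I_-$. With $v_j=r_j/\rho_j$, it follows from (2.3) that
$$\|Y_j\|\le\kappa\|v_j\|,\qquad s\le j\le k.\tag{4.8}$$
Since $\rho_{j+1}^2\le(1+3\tau_j)\rho_j^2$, (4.4) and (4.6) yield
$$N_{j+1}^2\le N(u^{j+1},\rho_j)^2+48\tau_j\kappa^2R_j^2\le N_j^2\big(e^{2h_j-2\beta t_j^2}+48c_0t_j^2\big).$$
We have $e^{-\beta t^2}-e^{-2\beta t^2}\ge\beta t^2/2\ge48c_0t^2$ for $0\le t\le1$. Therefore
$$N_{j+1}\le N_j\,e^{h_j-\beta t_j^2/2},\tag{4.9}$$
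and in particular $N_k\le e^\Gamma N_s$.

*Step 2: counting the wrong decisions.* Let $W$ be the set of $j\in[s,k)$ with $\omega_j\ge1/(1+\alpha)$. These are the indices at which the rule fails to increase the parameter. Put
$$M=\sum_{j\in W}\theta_j,\qquad\psi_j=\frac{\langle Y_j,v_j\rangle}{\|v_j\|^2}.$$
By (4.8), $|\psi_j|\le\kappa$ for $s\le j\le k$. By Lemma 3.1 and (4.4),
$$\|v_{j+1}-v_j\|\le\frac{\|r(u^{j+1},\rho_j)-r_j\|+\tau_j\|r(u^{j+1},\rho_j)\|}{\rho_j}\le(d_j+2\tau_j)\|v_j\|.$$
Now use the identity
$$\Big\|\frac{v'}{\|v'\|^2}-\frac v{\|v\|^2}\Big\|=\frac{\|v'-v\|}{\|v'\|\|v\|}$$
together with (4.5) and (4.8). We obtain
$$\begin{aligned}\psi_{j+1}-\psi_j&=\frac{\langle Y_{j+1}-Y_j,v_j\rangle}{\|v_j\|^2}+\Big\langle Y_{j+1},\frac{v_{j+1}}{\|v_{j+1}\|^2}-\frac{v_j}{\|v_j\|^2}\Big\rangle\\&\le\frac{\eta_j^2}2-\nu\,[j\in W]+\kappa(d_j+2\tau_j).\end{aligned}$$
Multiply by $\theta_j$ and sum. Since $\theta_j$ is nonincreasing, summation by parts gives $\sum\theta_j(\psi_j-\psi_{j+1})\le2\kappa\theta_s$. Hence, by (4.6),
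$$\nu M\le2\kappa\theta_s+\kappa\sum\theta_jd_j+3c_0\sigma.$$
Furthermore,
$$\frac{3\kappa\theta_jd_j}\nu\le\beta d_j^2+\frac{9\kappa^2\theta_j^2}{4\beta\nu^2}\le\beta d_j^2+\frac{\theta_j}4,\qquad\frac{9c_0}\nu\le\frac14.$$
Thus $3M\le\beta\sum d_j^2+\sigma/2+6\kappa\theta_s/\nu$. We also have $M\le(k-s)\theta_s$. With $\ell=\min\{k-s,\kappa\}$, these two bounds give
$$3M\le\beta\sum d_j^2+\frac\sigma2+\frac{6\ell\theta_s}\nu.\tag{4.10}$$

*Step 3: two bounds for $q_k$.* By (4.2), $\log(\rho_k/\rho_s)\ge\sigma-2M$. Together with (4.9), this gives
$$\frac{N_k}{\rho_k}\le\frac{N_s}{\rho_s}\exp\Big(\Gamma-\sigma+2M-\frac\beta2\sum t_j^2\Big).$$
By Lemma 3.1, the quantity $\|r(u^{j+1},\rho)\|/\rho$ does not grow when $\rho$ is increased, and it grows by at most the factor $e^{\theta_j}$ when $j\in W$. Using (4.4) and $s\notin I_0$, we get
$$12\kappa\|v_k\|\le\frac{N_s}{\rho_s}\exp\Big(\Gamma+M-\beta\sum d_j^2\Big).$$
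Since $k\notin I_-$, the number $q_k$ is the smaller of the two left-hand sides, so it is at most their geometric mean. By (4.10),
$$q_k\le\frac{N_s}{\rho_s}\exp\Big(\Gamma-\frac\sigma4+\frac{3\ell\theta_s}\nu-\frac\beta4\sum t_j^2\Big).\tag{4.11}$$
As $3\ell\theta_s/\nu\le3c_0/\nu\le\log2$, this proves the bound with the factor $2$.

*Step 4: the case $k\in I_0$.* For $j\in I_+$, (4.3), (4.4) and Lemma 3.1 give
$$N_{j+1}\ge e^{-\theta_j}(N_j-3R_j)\ge e^{-\theta_j}\Big(1-\frac1{4\kappa}\Big)N_j,\qquad R_{j+1}\le e^{\theta_j+h_j}R_j.$$
Since $-\log(1-\frac1{4\kappa})\le\frac1{3\kappa}$ and $2\theta_j+h_j\le\frac1{6\kappa}$, we have $t_{j+1}\le e^{1/(2\kappa)}t_j$. Now $t_k\ge1/(12\kappa)$, so $t_j\ge1/(36\kappa)$ whenever $j\ge s$ and $1\le k-j\le2\kappa$. There are at least $\ell$ such indices. Hence
$$\frac\beta4\sum t_j^2\ge\frac{\beta\ell}{5184\,\kappa^2}\ge\frac{3\beta\nu\ell}{500\,\kappa^2}\ge\frac{3\ell\theta_s}\nu,$$
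and (4.11) gives the bound without the factor $2$.

For (ii), replace $(X,Y,r,\rho)$ by $(Y,X,r/\rho,1/\rho)$. This replaces $N,R,\omega$ by $N/\rho,R/\rho,1/\omega$. It exchanges $I_+$ with $I_-$, $p$ with $q$, and the two inequalities in (4.5). It leaves (2.3), (4.2)–(4.4) and the inequalities of Lemma 3.1 unchanged. Thus the same proof applies. □

To state the main estimate, put
$$\Gamma_k=\sum_{j<k}h_j,\qquad\sigma_k=\sum_{j<k}\theta_j,\qquad\sigma_k^\pm=\sum_{j<k,\ j\in I_\pm}\theta_j,\qquad\sigma_k^0=\frac{c_0}{\kappa^2}\,\#\{j<k:j\in I_0\}.$$
By (4.6), $\sigma_k^0+\sigma_k^++\sigma_k^-\ge\sigma_k$.

**Theorem 4.1** *Assume (2.3) and (4.6). Then for all $u^0$, $\rho_0$ and $k$,*
$$p_k\le2N_0\,e^{\Gamma_k-\sigma_k^0-\sigma_k^-/4},\qquad q_k\le\frac{2N_0}{\rho_0}\,e^{\Gamma_k-\sigma_k^0-\sigma_k^+/4}.\tag{4.12}$$
*Consequently,*
$$E(u^k)\le\frac{4N_0^2}{\rho_0}\,e^{2\Gamma_k}\prod_{j<k}(1+\tau_j)^{-1/4}.\tag{4.13}$$

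*Proof* If $j\in I_0$, then by (4.4) each of $N_j$ and $N_j/\rho_j$ is multiplied in step $j$ by at most
$$\exp\Big(h_j+\theta_j-\frac\beta{144\kappa^2}\Big)\le\exp\Big(h_j-\frac{c_0}{\kappa^2}\Big).$$
The other indices form maximal blocks of consecutive integers. By Lemma 4.2, each block is contained in $I_+$ or in $I_-$, and each finite block is followed by an index in $I_0$. At such an index $p=N$ and $q=N/\rho$.

Apply the last display to each index of $I_0$, and Lemma 4.2 without the factor $2$ to each completed block. By induction,
$$N_k\le N_0\,e^{\Gamma_k-\sigma_k^0-\sigma_k^-/4},\qquad\frac{N_k}{\rho_k}\le\frac{N_0}{\rho_0}\,e^{\Gamma_k-\sigma_k^0-\sigma_k^+/4}$$
whenever $k\in I_0$ or $k$ is the first index of a block. For any other $k$, apply Lemma 4.2 once more, starting from the first index of the block that contains $k$. This proves (4.12). Finally, $E(u^k)\le p_kq_k$ by (4.7), which gives (4.13). □

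**Remark 4.1** If $\tau_k\equiv\tau$ and $\sum\eta_k^2<\infty$, then (4.13) is a linear rate. A constant tolerance is also allowed in (4.13): if $\eta_k^2\le\beta\tau/8$, then $2\Gamma_k\le\sigma_k/8$.

**Remark 4.2** The estimates at index $k$ use (2.3) only at $u^0,\dots,u^k$. By (4.3), (4.7) and (4.12), $\|X_{k+1}\|\le4p_k\le8e^{\Gamma_k}N_0$. By induction, it is therefore enough to assume (2.3) for $\|X(u)\|\le8e^{\Gamma_\infty}N_0$.

The next theorem includes choices, such as $\tau_k=(k+1)^{-1/2}$, that require no knowledge of $\kappa$.

**Theorem 4.2** *Assume (2.3). Let $\{\tau_k\}$ be nonincreasing with $\sum\tau_k=\infty$ and $\lim\tau_k<c_0/\kappa^2$, and let $\sum\eta_k^2<\infty$. Then $\{u^k\}$ converges to a solution of (2.1), and $E(u^k)=O\big(\prod_{j<k}(1+\tau_j)^{-1/4}\big)$.*

*Proof* After discarding finitely many steps, we may assume (4.6). The rate is then (4.13). If $I_0$ is infinite, or if all large indices lie in $I_-$, then $p_k\to0$ by (4.12), and hence $u^k\to u^*$.

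By Lemma 4.2, the only other possibility is that all large indices lie in $I_+$. Then $q_k\to0$, so $Y_k\to0$ and $R_k/\rho_k\to0$. By (4.9), $\{N_k\}$ is bounded, and either $t_k\to0$ or $N_k\to0$. Thus $R_k\to0$, and Lemma 3.1 gives
$$\|r(u^k,1)\|\le\max\{R_k,R_k/\rho_k\}\to0.$$
The sequence $\{g(u^k)\}$ is bounded, so $\{u^k\}$ has a cluster point $\bar u$. By continuity, $\bar u$ is a solution and $T(\bar u)=T(u^*)$.

Define $\bar N_k$ as $N_k$ with $\bar u$ in place of $u^*$. This does not change $Y_k$. The proof of (4.9) uses only (4.3), (4.4) and $\rho_j\|Y_j\|\le\kappa R_j$, so $\bar N_{k+1}\le e^{h_k}\bar N_k$ for large $k$. Since $\rho_k\|Y_k\|\le\kappa R_k\to0$, a subsequence of $\{\bar N_k\}$ tends to zero. Hence $\bar N_k\to0$ and $u^k\to\bar u$. □

If the good parameters grow at most polynomially near the solution, we obtain a rate for $g(u^k)$ itself.

**Theorem 4.3** *Suppose there are $\Lambda>0$ and $m\ge0$ such that every $u\ne u^*$ admits a parameter $\hat\rho(u)\le\Lambda\|X(u)\|^{-m}$ with*
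$$\max\{\|X(u)\|,\hat\rho(u)\|Y(u)\|\}\le\kappa\|r(u,\hat\rho(u))\|.$$
*If (4.6) holds, then*
$$\|g(u^k)-g(u^*)\|\le3e^{2\Gamma_k}\max\Big\{N_0,\Big(\frac{\Lambda N_0}{\rho_0}\Big)^{\frac1{m+1}}\Big\}\,e^{-\sigma_k/(4m+8)}.$$

*Proof* By Lemma 3.3, (2.3) holds. If $\sigma_k^+\le\frac{m+1}{m+2}\sigma_k$, the assertion follows from the first bound in (4.12).

Otherwise, let $j$ be the last index of $I_+$ before $k$, and put $\hat\rho=\hat\rho(u^j)$. Since $12\kappa R_j<N_j\le\sqrt2\|X_j\|$, we have $R_j<\|r(u^j,\hat\rho)\|$. Lemma 3.1 then gives $\rho_j<\hat\rho$ and
$$\|X_j\|\le\kappa\|r(u^j,\hat\rho)\|\le\kappa\hat\rho R_j/\rho_j=\hat\rho\,q_j/12.$$
Since $\sigma_j^+=\sigma_k^+-\theta_j$, (4.12) yields
$$\|X_j\|^{m+1}\le\frac{\Lambda N_0}{\rho_0}\,e^{\Gamma_k-\sigma_k^+/4}.$$
Theorem 4.1, applied from the index $j$, gives $\|X_k\|\le2e^{\Gamma_k}N_j\le3e^{\Gamma_k}\|X_j\|$. Combining the last two inequalities with $\sigma_k^+>\frac{m+1}{m+2}\sigma_k$ completes the proof. □

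**Remark 4.3** Suppose the usual error bound $N(u,\hat\rho)\le\kappa\|r(u,\hat\rho)\|$ holds at one unknown parameter $\hat\rho$. Take $m=0$, $\Lambda=\hat\rho$, $\tau_k\equiv c_0/\kappa^2$, and tolerances satisfying (4.6) with $\Gamma_\infty\le1$. Then $\|X_k\|\le\varepsilon N(u^0,\hat\rho)$, for $0<\varepsilon\le1/2$, after
$$O\big(\kappa^2\,[\,\log(1/\varepsilon)+|\log(\rho_0/\hat\rho)|\,]\big)$$
iterations, with a constant depending only on $\gamma$ and $\alpha$.

We can now answer the question posed in the introduction.

**Theorem 4.4** *Fix $\gamma\in[1,2)$ and $\alpha>0$. The following statements are equivalent.*

(a) *The balanced error bound holds at $u^*$ with some modulus.*

(b) *There is $\varepsilon\in(0,1)$ such that every $u$ with $T(u)\ne T(u^*)$ admits a parameter $\rho$ whose exact step $u^+$ satisfies $N(u^+,\rho)\le(1-\varepsilon)N(u,\rho)$.*

(c) *There are an integer $n\ge1$ and a number $\Lambda\ge1$ with the following property. For every $u^0$ and $\rho_0$, some parameters with $\Lambda^{-1}\le\rho_{j+1}/\rho_j\le\Lambda$ give $E(u^n)\le N_0^2/(8\rho_0)$ after $n$ exact steps.*

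(d) *For every sufficiently small $\tau>0$, the exact method with the rule (4.2) and $\tau_k\equiv\tau$ satisfies*
$$E(u^k)\le4(1+\tau)^{-k/4}N_0^2/\rho_0\qquad\text{for all }u^0,\ \rho_0\text{ and }k.$$

*Proof* Theorem 4.1 shows that (a) implies (d), and (d) clearly implies (c).

Assume (c), and let $Y(u)\ne0$. Start from $u^0=u$ and $\rho_0=\rho(u)$, so that $N_0^2/\rho_0=2E(u)$. Then $E(u^n)\le E(u)/4$, and hence $\|X_n\|\le\|X_0\|/2$ or $\|Y_n\|\le\|Y_0\|/2$. By (4.4) and Lemma 3.1,
$$R_j\le\Lambda^jR_0,\qquad R_j/\rho_j\le\Lambda^jR_0/\rho_0.$$
By (4.3), both $\|X_n-X_0\|$ and $\rho_0\|Y_n-Y_0\|$ are at most $2n\Lambda^nR_0$. Since $\|X_0\|=\rho_0\|Y_0\|$, we conclude that $\|X_0\|\le4n\Lambda^nR_0$. Lemma 3.3 gives (a).

If (a) holds, take $\rho=\rho(u)$. Then $\|r(u,\rho)\|\ge N(u,\rho)/(\sqrt2\kappa)$, and (4.4) gives (b). Conversely, (b) and (4.3) give $\varepsilon N(u,\rho)\le\gamma\|r(u,\rho)\|$, and (a) follows from Lemma 3.3. □

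Any bound $E(u^k)\le\varepsilon_kN_0^2/\rho_0$, with $\varepsilon_k\to0$ independent of the initial data and with bounded successive ratios of the parameters, implies (c). However slow this bound is, the rule (4.2) then has a linear rate.

We close this section with two examples. The first shows that the order $\kappa^{-2}$ cannot be improved by any choice of parameters.

**Example 4.1** Let $\kappa\ge2$ and $\varepsilon=\sqrt2/\kappa$. Regard $H=\mathbb C$ as a real plane, and take
$$g=I,\qquad T(u)=iu,\qquad\varphi(v,w)=\langle-i(1-\varepsilon)w,v\rangle.$$
The standing assumptions hold with $u^*=0$, and
$$r(u,\rho)=\frac{i\rho\varepsilon u}{1-i\rho(1-\varepsilon)}.$$
Here $\rho(u)=1$ and $|r(u,1)|\ge|u|/\kappa$, so (2.3) holds. The last two terms of (3.2) vanish. Hence an exact step with any $\rho$ satisfies
$$\frac{|u^+|^2}{|u|^2}=1-\frac{\gamma(2-\gamma)\rho^2\varepsilon^2}{(1+\rho^2)(1+\rho^2(1-\varepsilon)^2)}\ge1-\varepsilon^2.$$
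Therefore $E(u^k)\ge(1-2/\kappa^2)^kE(u^0)$ for every sequence of parameters.

The second example shows that summable adjustments cannot give the conclusions above.

**Example 4.2** Let $H=\mathbb R$, $g=I$, $T(u)=u^3$ and $\varphi=0$. By Proposition 3.1, (2.3) holds. Since $E(u)=u^4$, the exact method with a small constant $\tau$ converges linearly. On the other hand, (4.3) gives $|u^{k+1}-u^k|\le\gamma\rho_k|u^k|^3$ for exact steps. If $\{\rho_k\}$ is bounded, as it is when $\sum\tau_k<\infty$, then $u^{k+1}/u^k\to1$ along every infinite run converging to the solution.

## 5 Relationship to some existing implicit methods

- *Summable adjustments.* The convergence theorem of [3], like the analyses of Lorenz and Tran-Dinh [10] and Atenas et al. [1], concerns parameters that converge to a positive limit. These results need no error bound, so ours do not contain them. They do not give linear convergence in Example 4.2, and they do not distinguish the rule (4.2) from its opposite.

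- *Linear rates.* Lions and Mercier [9] and Giselsson [4] proved linear rates for a fixed parameter under strong monotonicity and Lipschitz-type conditions. On those subclasses, a parameter tuned to known constants can give a better rate than Theorem 4.1. Atenas et al. [2] treat variable parameters under an error bound that is uniform over the admissible parameters. In Theorem 4.1 each point needs only one good parameter. This parameter is unknown and may tend to $0$ or $\infty$.

- *Nonsummable adjustments.* Han [5] studied the convergence of a related inexact splitting scheme whose adjustment factor may be constant. For the alternating direction method, Tang and Toh [13] designed an adaptive rule for semi-strongly convex problems. Xiao and Razaviyayn [15] proved a sublinear best-iterate bound for nonsummable changes, assuming bounded parameters and bounded iterates. We know of no earlier linear rate for the rule (4.2) with nonsummable adjustments.

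- *Necessity of error bounds.* For the iteration of a single mapping, the necessity of an error bound for linear convergence is known; see Luke et al. [11]. The implications from (b) and (c) to (a) in Theorem 4.4 adapt that idea. The new implication is from (a) to (d): one rule, which sees neither the solution nor the bifunction, works on the whole class.

## 6 Application to the least distance problem

Instead of reporting new computations, we analyze the test problem of [3]:
$$\min\ \tfrac12\|\xi-c\|^2\qquad\text{s.t.}\qquad\|L\xi\|\le a,\tag{6.1}$$
where $L\in\mathbb R^{n\times n}$ is invertible and $0<a<\|Lc\|$. Take $g(u)=LL^Tu+Lc$ and $T(u)=u$, and let $\varphi(\cdot,w)$ be the indicator function of the ball $K=\{v:\|v\|\le a\}$. Then (2.1) is the optimality system of (6.1), and the minimizer is $\xi^*=c+L^Tu^*$. Put
$$\xi^k=c+L^Tu^k,\qquad\chi=\frac{\|L\|\,\|c\|}a>1.$$

**Theorem 6.1** *For problem (6.1), the balanced error bound holds with $\kappa=20\chi$. If $u^0=0$, $\tau_k\equiv\tau\le c_0/(400\chi^2)$ and $\eta_k^2\le c_0/(400\chi^2)$, then*
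$$\|\xi^k-\xi^*\|^2\le4e^{2\Gamma_k}\|c\|^2\Big(\frac{\|L\|^2}{\rho_0}+\frac{\chi^2\rho_0}{\|L\|^2}\Big)(1+\tau)^{-k/4}.$$

*Proof* Since $Lc\notin K$, we have $u^*\neq0$. Thus $w^*=L\xi^*$ has norm $a$, and $b^*=-u^*=\lambda w^*$ with $\lambda>0$. The point $\xi^*$ is the projection of $c$ on a convex set containing $0$, so $\|\xi^*\|\le\|c\|$ and $\|\xi^*-c\|\le\|c\|$. With $\hat w=w^*/a$, we have $a=\langle L^T\hat w,\xi^*\rangle$, and therefore
$$\|L^T\hat w\|\ge a/\|c\|.\tag{6.2}$$

Let $u\ne u^*$, $\rho=\rho(u)$, $s=\|X\|=\rho\|Y\|$ and $\varepsilon=\|r\|/s$. By Lemma 3.3 it suffices to show $\varepsilon\ge1/(20\chi)$, so we may assume $\varepsilon\le1/2$. We use the notation of Lemma 3.2. Here $b=\mu w$ with $\mu\ge0$, and $\mu=0$ unless $\|w\|=a$. Hence
$$\langle w-w^*,b-b^*\rangle\ge\mu\langle w-w^*,w\rangle=\tfrac\mu2\|w-w^*\|^2.$$
The left side of (3.2) is at most $2\varepsilon s^2$, and $\|w-w^*\|\ge s/2$. It follows that
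$$\rho\mu\|w-w^*\|\le8\varepsilon s,\qquad\langle X,Y\rangle\le2\varepsilon\|X\|\|Y\|.\tag{6.3}$$
Since $\rho Y=r-\rho\mu(w-w^*)-\rho(\mu-\lambda)w^*$, the first inequality shows that
$$Y/\|Y\|=\zeta\hat w+f,\qquad\|f\|\le9\varepsilon,\qquad|\zeta|\ge1-9\varepsilon.$$
Since $\langle X,Y\rangle=\|L^TY\|^2$ and $\|X\|\le\|L\|\|L^TY\|$, the second gives $\|L^TY\|\le2\varepsilon\|L\|\|Y\|$. Thus $|\zeta|\,\|L^T\hat w\|\le11\varepsilon\|L\|$, and so $\|L^T\hat w\|\le20\varepsilon\|L\|$. By (6.2), $\varepsilon\ge1/(20\chi)$.

For the estimate, note that $\|\xi^k-\xi^*\|^2=\langle X_k,Y_k\rangle\le E(u^k)$. From $\|L^Tu^*\|\le\|c\|$ we get $\|X_0\|\le\|L\|\|c\|$. Since $u^*$ is parallel to $\hat w$, (6.2) also gives $\|Y_0\|=\|u^*\|\le\chi\|c\|/\|L\|$. The result now follows from (4.13). □

With the largest admissible $\tau$ and $\Gamma_\infty\le1$, we therefore have $\|\xi^k-\xi^*\|\le\varepsilon\|c\|$, for $0<\varepsilon\le1/2$, after
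$$O\big(\chi^2\,[\,\log(\chi/\varepsilon)+|\log(\rho_0/\|L\|^2)|\,]\big)$$
iterations. The smallest singular value of $L$ does not appear in this bound.

In the tests of [3], the entries of $L$ are random in $(-5,5)$, the vector $c$ is random, and $a=\vartheta\|Lc\|$ with $0<\vartheta<1$. Suppose that the entries are independent and uniformly distributed, that $c$ is independent of $L$, and that $\vartheta$ is fixed. Then $\|L\|/\sqrt n\to10/\sqrt3$ in probability [16], and $\|Lc\|/(\sqrt n\|c\|)\to5/\sqrt3$ in probability by Chebyshev's inequality. Hence $\chi\to2/\vartheta$ in probability, and the dimension enters the iteration bound only through $|\log(\rho_0/\|L\|^2)|$. For small adjustments, this proves a form of both observations made in [3]: the number of iterations is insensitive to the initial parameter and to the size of the problem.

## References

1. Atenas, F., Bauschke, H.H., Dao, M.N., Tam, M.K.: Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428 (2025)
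2. Atenas, F., Simi, F.A., Tam, M.K.: Linear convergence of relocated fixed-point iterations. arXiv:2512.12954 (2025)
3. Bnouhachem, A., Noor, M.A.: New inexact implicit method for general mixed quasi variational inequalities. J. Glob. Optim. **44**, 409–421 (2009)
4. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl. **19**, 2241–2270 (2017)
5. Han, D.: Inexact operator splitting methods with selfadaptive strategy for variational inequality problems. J. Optim. Theory Appl. **132**, 227–243 (2007)
6. He, B.S.: Inexact implicit methods for monotone general variational inequalities. Math. Program. **86**, 199–217 (1999)
7. He, B.S., Liao, L.Z., Wang, S.L.: Self-adaptive operator splitting methods for monotone variational inequalities. Numer. Math. **94**, 715–737 (2003)
8. Kovalev, L.V.: Quasiconformal geometry of monotone mappings. J. Lond. Math. Soc. **75**, 391–408 (2007)
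9. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
10. Lorenz, D.A., Tran-Dinh, Q.: Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput. Optim. Appl. **74**, 67–92 (2019)
11. Luke, D.R., Teboulle, M., Thao, N.H.: Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math. Program. **180**, 1–31 (2020)
12. Noor, M.A.: An implicit method for mixed variational inequalities. Appl. Math. Lett. **11**, 109–113 (1998)
13. Tang, T., Toh, K.C.: Self-adaptive ADMM for semi-strongly convex problems. Math. Program. Comput. **16**, 113–150 (2024)
14. Wang, S.L., Yang, H., He, B.S.: Implicit method with variable parameter for mixed monotone variational inequalities. J. Optim. Theory Appl. **111**, 431–443 (2001)
15. Xiao, S.Y., Razaviyayn, M.: Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads. arXiv:2612.08436 (2026)
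16. Yin, Y.Q., Bai, Z.D., Krishnaiah, P.R.: On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Relat. Fields **78**, 509–521 (1988)
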